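# Can the habit model be solved from data? Non-uniqueness and optimal rates for the Campbell–Cochrane Euler equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study asks how accurately the price–dividend ratio of the Campbell–Cochrane model can be recovered from $T$ observations. Preferences are known, utility curvature is at least one, and the shock distribution is unknown. We assume standardized shocks whose conditional density is at most a fixed multiple of the Gaussian density and is bounded below near zero. We also assume a discounting condition and a local Lipschitz condition. The minimax absolute error at the steady state is then of exact order $(\log T)^{b}\exp(-b'\sqrt{\log T})$, with explicit $b$ and $b'>0$. Knowing that the shocks are i.i.d. raises $b'$, but the rate remains slower than every power of $T$. For Gaussian shocks we give a necessary and sufficient condition for a finite price. When it holds and the persistence coefficient is at least $1/2$, the Euler equation has an infinite-dimensional family of positive, stationary, square-integrable solutions.

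*JEL classification:* C14, C58, G12

*Keywords:* Euler equation; Habit formation; Minimax rate; Identification; Price–dividend ratio

## 1. Introduction

Since Lucas (1978), asset pricing models have been evaluated by solving an Euler equation for the price–dividend (P/D) ratio. This usually requires a parametric law for the state variables. Cui et al. (2020) propose to let the data supply that law. They treat the Euler equation as an integral equation of the second kind and solve it by two-stage penalized splines. They derive standard nonparametric rates when the solution is unique, the pricing operator is compact and the state is bounded. They then apply the method to the habit model of Campbell and Cochrane (1999), removing its assumption of Gaussian shocks.

This application raises a question that appears not to have been studied. Once the Gaussian assumption is removed, how much does a sample reveal about the model's price?

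Existing theory does not give the answer. Christensen (2017) and Escanciano et al. (2021) estimate solutions of pricing equations under compactness-type conditions. Chen and Qi (2022) show that Bellman equations with bounded states and transition densities are no harder than nonparametric regression. Borovička and Stachurski (2021) prove that, under irreducibility and eventual compactness, a pricing equation has either one nonnegative solution or none.

For the habit model itself there are signs of difficulty. Wachter (2005) finds that accurate numerical solutions need grids reaching very low surplus consumption. Chen et al. (2008) prove existence under conditions that the original parameters violate, and handle those parameters by excluding extreme growth rates. Borovička et al. (2011) and Hansen (2012) find singular long-horizon risk prices in a continuous-time version.

In this paper we determine the minimax rate up to a constant factor. We keep the mean and variance of the shocks at their calibrated values and allow no tail heavier than a multiple of the Gaussian tail. Let $\Gamma$ be the persistence of surplus consumption and $\sigma$ the volatility of consumption growth. Under the discounting and regularity conditions of Section 3, the optimal error at the steady state is a specified power of $\log T$ times

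$$\exp\Big\{-\frac{\sigma\sqrt{2(1-\Gamma)\log T}}{\sqrt{2-\Gamma}-1}\Big\}.$$

With annual parameter values this is about $\exp(-0.12\sqrt{\log T})$. If the shocks are known to be i.i.d., the factor $1-\Gamma$ is replaced by $2-\Gamma$. In both cases, a lower bound with the same exponential factor holds in shrinking neighborhoods of the Gaussian model.

The reason is a gap between probability and value. The probability that the market price of risk exceeds $v$ decays at least like a Gaussian tail in $v$. The value of the dividends paid in those states decays only exponentially. Our main technical result is the exact order of this value.

The same analysis settles existence and uniqueness for the untruncated Gaussian model with curvature at least one. Its price is finite exactly when the price in the corresponding power-utility economy is finite. In that case the Euler equation also has an infinite-dimensional family of other stationary solutions, with finite moments up to order $1/(1-\Gamma)$. The theorems of Cui et al. (2020) are not contradicted, but their uniqueness and compactness assumptions both fail in this model.

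Several earlier ideas are related. Geweke (2001) and Weitzman (2007) show that heavy tails can make prices infinite. Our lower bounds instead delete a remote part of a Gaussian tail, and all prices remain finite. Martin (2012) and Lu and Stachurski (2026) explain how rare states govern long-dated claims. Bubbles that are functions of fundamentals go back to Froot and Obstfeld (1991), and Gouriéroux et al. (2020) construct stationary bubbles in linear models. Hansen and Scheinkman (2009) relate multiple positive eigenfunctions to a failure of recurrence. Our proofs also use standard drift inequalities (Meyn and Tweedie, 2009), Le Cam's two-point method, and a truncation argument familiar from importance sampling (Chatterjee and Diaconis, 2018).

Section 2 presents the model and two estimators. Section 3 states the large sample results, Section 4 gives a finite-sample illustration, and Section 5 concludes. Appendices A and B contain the proofs.

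## 2. Methodology

### 2.1. Model setup

Log consumption growth is $g-\sigma u_{t+1}$, so a positive shock is bad news. Write $\delta=1-\Gamma$, $\bar S=\sigma\sqrt{\gamma/\delta}$ and $\bar s=\log\bar S$. In Campbell and Cochrane (1999), log surplus consumption follows

$$s_{t+1}=\delta\bar s+\Gamma s_t-\lambda(s_t)\sigma u_{t+1}.$$

Here $\lambda(s)=\bar S^{-1}\sqrt{1-2(s-\bar s)}-1$ for $s\le\bar s+(1-\bar S^2)/2$, and $\lambda(s)=0$ otherwise. The stochastic discount factor (SDF) is $\beta\exp\{-\gamma(s_{t+1}-s_t+g-\sigma u_{t+1})\}$.

**Assumption 2.1.** The parameters are known, with $\beta>0$, $\sigma>0$, $\gamma\ge1$, $0<\Gamma<1$ and $\bar S<1$.

We use the state $X_t=\gamma\delta\{1-2(s_t-\bar s)\}$, whose steady state is $\bar x=\gamma\delta$. Define

$$c=\gamma\sigma,\qquad \theta(x)=\sqrt{\max(x,c^2)},\qquad z(x)=\frac{x}{2\delta},\qquad r=-\log\beta+\gamma g-\frac{\gamma\delta}{2}.$$

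Assumption 2.1 gives $c\ge\sigma$ and $\bar x>c^2$. With Gaussian shocks, $\theta$ is the market price of risk, and $r$ is the interest rate when $x\ge c^2$. Substitution shows that $X_{t+1}=G(X_t,u_{t+1})$, where

$$G(x,u)=\Gamma x+\gamma\delta^2+2\delta\{\theta(x)-c\}u. \tag{1}$$

The SDF times gross consumption growth is $y_{t+1}=m(X_t,u_{t+1})$, where

$$m(x,u)=e^{g-r+(\theta(x)-\sigma)u-x/2}=\beta e^{(1-\gamma)g+(c-\sigma)u}\,e^{z(G(x,u))-z(x)}. \tag{2}$$

Let $\varphi$ be the standard normal density. Given the past, $u_{t+1}$ has density $w(X_t,u)\varphi(u)$ for an unknown function $w$. The Gaussian model is $w\equiv1$. Define

$$P\psi(x)=E[\psi(X_{t+1})\mid X_t=x],\qquad A\psi(x)=E[y_{t+1}\psi(X_{t+1})\mid X_t=x].$$

The Euler equation for the consumption claim is

$$f=A(1+f). \tag{3}$$

Our target is its fundamental solution $f_w=\sum_{n\ge1}A^n1$, evaluated at $\bar x$. The economy starts at $X_0=\bar x$, and we observe $u_1,\dots,u_T$, hence also the states.

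### 2.2. Two estimation-based solutions

Fix a horizon $N$, a bandwidth $h$ and an integer $J$. The first estimator averages the ex post rational price of Shiller (1981),

$$Q_t=\sum_{n=1}^N y_{t+1}\cdots y_{t+n}.$$

Let $\tau_1<\tau_2<\cdots$ be the positive multiples of $N$ at which $|X_t-\bar x|\le h$. Set

$$\hat f_M=1\{\tau_J+N\le T\}\,\frac1J\sum_{j=1}^JQ_{\tau_j}.$$

The second estimator is for i.i.d. shocks. It is a sample version of the series method of Wachter (2005). Take $N$ disjoint blocks of $\lfloor T/N\rfloor$ observations. Let $\hat A_j\psi(x)$ be the average of $m(x,u_t)\psi(G(x,u_t))$ over block $j$, and set

$$\hat f_I=\sum_{n=1}^N(\hat A_1\cdots\hat A_n1)(\bar x).$$

## 3. Large sample properties

We first restrict the shocks. Fix $\Lambda\ge1$ and $\bar\rho<1$.

**Assumption 3.1.** For every $x$:

(i) $w(x,u)\le\Lambda$ for all $u$, and $w(x,u)\ge1/2$ for $|u|\le1$;

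(ii) the density $w(x,\cdot)\varphi$ has mean zero and variance one;

(iii) $\beta E[e^{(1-\gamma)(g-\sigma u_{t+1})}\mid X_t=x]\le\bar\rho$.

Part (iii) is the usual discounting condition for power utility. For Gaussian shocks its left side equals

$$\rho_0=\beta\exp\{(1-\gamma)g+(c-\sigma)^2/2\}.$$

Below, $C$ denotes positive constants that may depend on the model parameters and on the bounds in the assumptions. They never depend on $T$, and in upper bounds they do not depend on $w$.

### 3.1. Existence and identification

**Theorem 3.1** (*Existence*). *Suppose Assumption 2.1 holds.*

*(i) Under Assumption 3.1, $f_w\le C(1+e^{-z})$, and $f_w$ is the only solution of (3) whose absolute value is bounded by a multiple of $1+e^{-z}$.*

*(ii) With Gaussian shocks, the fundamental solution is finite if and only if $\rho_0<1$.*

*(iii) If there is $u_0$ such that $w(x,u)\ge e^{2\sigma u}$ for all $x$ and all $u\ge u_0$, then $f_w(\bar x)=\infty$ for every $\beta>0$.*

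Part (iii) explains why we bound $w$. It applies, for example, to every nondegenerate finite scale mixture of centered normals with unit variance, although these laws have finite moment generating functions.

**Theorem 3.2** (*Non-uniqueness*). *Suppose Assumption 2.1 holds, shocks are Gaussian and $\rho_0<1$. Then the state has a stationary law $\pi$. The nonnegative solutions of $b=Ab$ that belong to $L^{1/\delta}(\pi)$ span an infinite-dimensional subspace of $L^{1/\delta}(\pi)$.*

Adding any such $b$ to the fundamental solution gives a positive stationary solution of (3). These solutions are rational bubbles. A transversality condition excludes them, but the conditional moment restriction does not. Neither does finite variance when $\Gamma\ge1/2$.

It follows that no power of $A$ is a compact operator on $L^p(\pi)$ for $1\le p\le1/\delta$. These conclusions are unchanged by a one-to-one transformation of the state into a bounded interval.

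### 3.2. The value of rare states

Define

$$a=\sqrt{2-\Gamma},\qquad k=\frac{\sigma}{a-1},\qquad \kappa=ak=k+\sigma,$$

$$\rho_\infty=\exp\Big\{g-r+\frac{\sigma^2}{2a^2}-c\sigma\Big(1+\frac1a\Big)\Big\},\qquad \eta_\Lambda=\frac{\log(\Lambda\rho_\infty)}{\log a}.$$

Let $I_0$ be the closed interval with center $\bar x$ and half-length $(\bar x-c^2)/2$. The measure $\nu_x(B)=\sum_{n\ge0}A^n1_B(x)$ gives the value, per unit of current dividend, of all dividends paid while the state is in $B$.

**Theorem 3.3** (*Probability versus value*). *Suppose Assumptions 2.1 and 3.1 hold. For all sufficiently large $v$:*

*(i) $\sup_t\Pr\{\theta(X_t)>v\}\le Ce^{-v^2/(2\delta)}$.*

*(ii) For $x\in I_0$, the image of $\nu_x$ under $\theta$ has a density $p_x(v)\le Cv^{\eta_\Lambda-1}e^{-kv}$.*

*(iii) If there are $\Lambda_0\ge1$ and $u_0$ such that $w(x,u)\ge\Lambda_0$ for all $x$ and all $u\ge u_0$, then $p_{\bar x}(v)\ge C^{-1}v^{\eta_{\Lambda_0}-1}e^{-kv}$.*

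The bounds in (ii) and (iii) match in the Gaussian case, where one can take $\Lambda=\Lambda_0=1$.

The intuition is as follows. Pricing shifts the mean of the shock to about $\theta$. By (1), this multiplies $\theta$ by about $a>1$ each period, so the state is explosive under the pricing measure. Meanwhile the dividend shrinks by about $e^{-\sigma\theta}$ each period. Reaching level $v$ therefore costs about $\exp\{-\sigma(v/a+v/a^2+\cdots)\}=e^{-kv}$.

### 3.3. Optimal rates

**Assumption 3.2.** $|f_w(x)-f_w(\bar x)|\le L|x-\bar x|$ for $x\in I_0$.

Let $\mathcal M$ be the set of $w$ satisfying Assumptions 3.1 and 3.2. This is the case of unknown Markov dynamics, as in Cui et al. (2020). Let $\mathcal I$ be the set of $w$ that satisfy Assumption 3.1 and do not depend on $x$. Put

$$R_\Lambda(\ell)=\ell^{\eta_\Lambda-1}e^{-\kappa\ell},\qquad 
\ell_T=\begin{cases}a^{-1}\sqrt{2\delta\log T}&\text{for }\mathcal M,\\ \sqrt{2\log T}&\text{for }\mathcal I.\end{cases}$$

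**Theorem 3.4** (*Lower bound at the Gaussian model*). *Suppose Assumption 2.1 holds, $\Lambda>1$, $\rho_0<\bar\rho<1$, and $L$ is a sufficiently large constant. Let $\mathcal C$ be $\mathcal M$ or $\mathcal I$. For large $T$ there are $w_T\in\mathcal C$ with $\sup w_T\to1$ and the following two properties.*

*(i) The total variation distance between the laws of the sample under $w\equiv1$ and under $w_T$ tends to zero.*

*(ii) $f_1(\bar x)-f_{w_T}(\bar x)\ge C^{-1}R_1(\ell_T)$.*

**Theorem 3.5** (*Minimax rates*). *Under the conditions of Theorem 3.4,*

$$\inf_{\hat f}\sup_{w\in\mathcal M}E|\hat f-f_w(\bar x)|\asymp(\log T)^{(\eta_\Lambda-1)/2}\exp\{-k\sqrt{2(1-\Gamma)\log T}\},$$

$$\inf_{\hat f}\sup_{w\in\mathcal I}E|\hat f-f_w(\bar x)|\asymp(\log T)^{(\eta_\Lambda-1)/2}\exp\{-k\sqrt{2(2-\Gamma)\log T}\},$$

*where the infima are over all estimators. These rates are attained by $\hat f_M$ and $\hat f_I$, respectively, with*

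$$h=e^{-2\kappa\ell_T},\qquad N=\lceil\log h/\log\rho\rceil,\qquad J=\lfloor Th^2\rfloor.$$

*Here $\rho<1$ is the constant of Lemma B.1, which does not depend on $w$.*

Each rate is of order $R_\Lambda(\ell_T)$. Knowing that the shocks are i.i.d. is thus worth as much as raising the sample size to the power $(2-\Gamma)/(1-\Gamma)$. It still does not yield a polynomial rate.

Additional smoothness near $\bar x$ does not help either. In the lower bound for $\mathcal M$, every derivative of the P/D ratio is bounded on $I_0$, uniformly in $T$.

## 4. A calibrated example

Take one period to be a year, and use the annualized values of Campbell and Cochrane (1999):

$$g=0.0189,\quad \sigma=0.015,\quad r=0.0094,\quad \Gamma=0.87,\quad \gamma=2.$$

Then $\rho_0\approx0.89$, so the Gaussian price is finite. The exponential factors in Theorem 3.5 are approximately $\exp(-0.121\sqrt{\log T})$ and $\exp(-0.358\sqrt{\log T})$.

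Since the theorems leave constants unspecified, we add an explicit bound.

**Theorem 4.1** (*Finite-sample magnitude*). *In this Gaussian economy, let $\tau=\inf\{t:X_t>7.5\}$. Then $\Pr(\tau\le10^6)<0.01$, while the dividends paid from date $\tau$ onward are worth more than seven times the current annual dividend.*

Thus more than seven years' worth of dividends in today's price depends on an event that a million years of data would probably never contain.

## 5. Conclusion

We have found the optimal rate for solving the Campbell–Cochrane model at its steady state from data, when shock densities are dominated by a multiple of the Gaussian density. The rate is slower than every power of the sample size. The Gaussian assumption therefore carries substantial economic content, because it fixes the value of events about which samples are nearly silent. A gap between a data-driven solution and the Gaussian solution need not be evidence of non-Gaussian consumption.

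Our lower bounds apply to penalized splines, but we have not shown that splines attain them. Rates for model-implied return moments and for other sensitivity functions are also left for future work.

## Appendix A. Proofs of theorems

Throughout, $V=1+Ke^{-z}$ and $\rho$ are as in Lemma B.1. In particular, $A^n1\le\rho^nV$ and $\nu_x(V)\le V(x)/(1-\rho)$.

### A.1. Proof of Theorem 3.1

Part (i) follows from $AV\le\rho V$. The series converges, and any $b=Ab$ with $|b|\le CV$ satisfies $|b|\le C\rho^nV$ for all $n$.

Sufficiency in (ii) is part (i) with $\Lambda=1$. For necessity, (2) gives

$$A^n1(x)=\rho_0^ne^{-z(x)}\tilde E_xe^{z(X_n)},$$

where the shocks are i.i.d. $N(c-\sigma,1)$ under $\tilde E$. The argument for Lemma B.1(b) gives $\sup_n\tilde E_x|X_n|<\infty$. By Jensen's inequality, $A^n1(x)$ is at least a positive multiple of $\rho_0^n$.

For (iii), let $B=\{x:\theta(x)\ge v\}$ with $v\ge\max(u_0,2c)$. If $x\in B$ and $u\ge\theta$, then $G(x,u)\ge a^2\theta^2-2\delta c\theta\ge\theta^2$. Hence, on $B$,

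$$A1_B\ge e^{g-r}\int_\theta^{\theta+1}e^{\sigma u}\varphi(u-\theta)\,du\ge1$$

when $v$ is large. Therefore $A^n1(\bar x)\ge A1_B(\bar x)>0$ for all $n\ge1$. □

### A.2. Proof of Theorem 3.2

Write $\eta=\eta_1$. For real $j$ and a Lipschitz function $\chi$ of period one, put

$$\psi_{j,\chi}=\theta^{-j}e^{k\theta}\chi(\log_a\theta).$$

We claim that, as $x=q^2\to\infty$,

$$A\psi_{j,\chi}(x)=\rho_\infty a^{-j}\psi_{j,\chi}(x)+O(q^{-j-1}e^{kq}). \tag{A.1}$$

Transitions into $(-\infty,c^2]$ contribute at most $CA1(x)=O(e^{-\sigma q})$. The others contribute $\int_c^\infty H(q,v)\psi_{j,\chi}(v^2)\,dv$, with $H$ as in Lemma B.2. Put $\zeta=v-aq$. For $|\zeta|\le aq/2$, periodicity gives

$$v^{-j}\chi(\log_av)=(aq)^{-j}\{\chi(\log_aq)+O(|\zeta|/q)\}.$$

Lemma B.2 now yields (A.1), since the range $|\zeta|>aq/2$ contributes $O(e^{-q^2/C})$.

On each half-line $x\le x_1$ we have $\theta(G(x,u))\le C(1+|u|)$ and $m(x,u)\le Ce^{C|u|}V(x)$. Hence $|\psi_{j,\chi}|+A|\psi_{j,\chi}|\le CV$ there.

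Let $\Psi=\psi_{\eta+1,1}$. Since $\rho_\infty=a^\eta$, we obtain $A\Psi\le a^{-1/2}\Psi+CV$ everywhere. Thus $W=\Psi+K_1V$ satisfies $AW\le\rho_1W$ for some $\rho_1<1$ if $K_1$ is large. Similarly, $\psi=\psi_{\eta,\chi}$ satisfies $|A\psi-\psi|\le CW$. Consequently

$$b_\chi=\lim_{n\to\infty}A^n\psi=\psi+\sum_{n\ge0}A^n(A\psi-\psi)$$

exists, solves $b_\chi=Ab_\chi$, and satisfies $|b_\chi-\psi|\le CW$. It is linear in $\chi$ and nonnegative when $\chi\ge0$. Moreover,

$$b_\chi=\theta^{-\eta}e^{k\theta}\{\chi(\log_a\theta)+O(1/\theta)\}\qquad(x\to\infty). \tag{A.2}$$

The state is a Feller chain with bounded first moments, so it has a stationary law $\pi$. From below $c^2$ it moves deterministically toward $\bar x>c^2$. From above $c^2$ its transition density is everywhere positive. Hence $\pi$ dominates Lebesgue measure. By (A.2), $b_\chi=0$ $\pi$-almost everywhere only if $\chi=0$.

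It remains to check integrability. Let $p=1/\delta$. Then $|b_\chi|^p\le C(e^z+e^{-pz})$, and

$$Pe^{-pz}\le\exp\{-p\Gamma z+p^2(\theta-c)^2/2\}.$$

For $x\ge c^2$ the right side is at most $e^{(p^2\delta-p\Gamma)z}=e^z$. For $x<c^2$ it is at most $\frac12e^{-pz}+C$. With Lemma B.1(b), the function $U=e^{-pz}+4e^z$ therefore satisfies $PU\le\frac34U+C$. Stationarity and Jensen's inequality give

$$\pi(\min\{U,i\})\le\pi(\min\{(3/4)^nU+4C,\,i\}).$$

Letting $n\to\infty$ and then $i\to\infty$ shows that $\pi(U)<\infty$. □

### A.3. Proof of Theorem 3.3

Part (i) follows from Lemma B.1(b) and Markov's inequality.

For (ii), use $\nu_x=\text{(unit mass at }x)+\nu_xA$. States at or below $c^2$ move to states below $\bar x$. Hence, for large $v$, the density exists and is given by

$$p_x(v)=\int_{x'>c^2}w\big(x',u(\theta(x'),v)\big)\,H(\theta(x'),v)\,\nu_x(dx'), \tag{A.3}$$

with $u(q,v)$ and $H$ as in Lemma B.2. With $\zeta=v-aq$ we have $q-v\le|\zeta|$. That lemma therefore gives

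$$H(q,v)\le Ce^{k|\zeta|-\zeta^2/128}\le Ce^{-\zeta^2/256}. \tag{A.4}$$

The total mass of $\nu_x$ is bounded for $x\in I_0$. So $p_x(v)\le C$ for large $v$.

Let $\omega(v)=v^{\eta_\Lambda-1}e^{-kv}$ and $B_v=\{q:|v-aq|\le v^{2/3}\}$. By (A.4), states with $\theta(x')\notin B_v$ contribute at most $C\omega(v)/v$ to (A.3). For $q\in B_v$, Lemma B.2 gives

$$\frac{\omega(q)H(q,v)}{\omega(v)}=a^{1-\eta_\Lambda}\rho_\infty\varphi_*(\zeta)+O\big(v^{-1}(1+|\zeta|)e^{-\zeta^2/128}\big).$$

Since $|dq|=|d\zeta|/a$ and $a^{\eta_\Lambda}=\Lambda\rho_\infty$,

$$\Lambda\int_{B_v}\omega(q)H(q,v)\,dq=\{1+O(1/v)\}\,\omega(v). \tag{A.5}$$

The ratio $\varrho=p_x/\omega$ thus satisfies

$$\varrho(v)\le(1+C/v)\sup_{B_v}\varrho+C/v.$$

Choose $v_0$ large enough that these estimates hold from $v_0/a^2$ on, and that $B_v\subset[v/a^2,v/\sqrt a]$ for $v\ge v_0$. Let $S_j$ be the supremum of $\varrho$ on $[v_0/a^2,v_0a^{j/2}]$. Then $S_0\le C$ and

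$$1+S_{j+1}\le(1+Cv_0^{-1}a^{-j/2})(1+S_j).$$

The product of these factors converges, which proves (ii).

For (iii), define $\omega$ with $\Lambda_0$ in place of $\Lambda$, so that (A.5) holds with $\Lambda_0$. For $q\in B_v$ and large $v$ we have $u(q,v)\ge u_0$. Keeping only these states in (A.3) gives

$$\varrho(v)\ge(1-C/v)\inf_{B_v}\varrho.$$

Since $\nu_{\bar x}$ has mass at least one at $\bar x$, we also have $p_{\bar x}(v)\ge H(\sqrt{\bar x},v)$ for large $v$. Hence $\varrho$ has a positive infimum on $[v_0/a^2,v_0]$ when $v_0$ is large. The same induction applies, and $\prod_j(1-Cv_0^{-1}a^{-j/2})>0$ for $v_0>C$. □

### A.4. Proof of Theorem 3.4

We prove a more general statement for use in A.5. Let $w_0(u)$ be a smooth element of $\mathcal I$ with bounded derivatives of all orders. Suppose that $1/2<w_0<\Lambda$ on $[-1,1]$, that Assumption 3.1(iii) is strict, and that $w_0(u)=\Lambda_0\ge1$ for large $u$. The theorem is the case $w_0\equiv1$.

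*Construction.* Let $\ell=\ell_T+1$ and

$$w_\ell(u)=w_0(u)1\{u\le\ell\}+\mathsf p(u)1\{|u|\le1\}.$$

Here $\mathsf p$ is the polynomial of degree at most two that restores total mass one, mean zero and variance one. The Gram matrix of $1,u,u^2$ on $[-1,1]$ with weight $\varphi$ is invertible. Hence $\mathsf p$ exists, and

$$\sup_{[-1,1]}|\mathsf p|\le\epsilon:=C\ell e^{-\ell^2/2}.$$

For $\mathcal I$, let $w_T=w_\ell$ in every state. For $\mathcal M$, use $w_\ell$ where $\theta(x)>\ell$ and $w_0$ elsewhere. Assumption 3.1 holds for large $T$.

In the case of $\mathcal M$, the dynamics from $I_0$ are unchanged. So, for $x\in I_0$,

$$f_{w_T}(x)=\int\frac{m(x,u)w_0(u)\varphi(u)}{2\delta(\sqrt x-c)}\{1+f_{w_T}(x')\}\,dx',\qquad u=\frac{x'-\Gamma x-\gamma\delta^2}{2\delta(\sqrt x-c)}.$$

Each $x$-derivative of this kernel is $O(e^{-x'^2/C})$ uniformly on $I_0$, and $1+f_{w_T}\le CV$. Thus each derivative of $f_{w_T}$ is bounded on $I_0$, uniformly in $T$. The same holds for $f_{w_0}$. Both satisfy Assumption 3.2 when $L$ is large.

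*Distance between the samples.* Couple the two economies one step at a time. In a modified state, the coupling fails with probability at most $C\epsilon$. For $\mathcal I$, the total variation distance is therefore at most $CT\ell e^{-\ell^2/2}\to0$. For $\mathcal M$, Theorem 3.3(i) bounds it by

$$CT\ell e^{-\ell^2/2-\ell^2/(2\delta)}=CT\ell e^{-a^2\ell^2/(2\delta)}\to0.$$

*Distance between the prices.* Let $A$ and $\nu_{\bar x}$ belong to $w_0$. Obtain $A_-$ from $A$ by deleting the transitions with both $\theta(x)>\ell$ and $u>\ell$. In either case the pricing operator of $w_T$ is at most $(1+2\epsilon)A_-$. Since $A_-^n1\le A^{n-1}A_-1\le\rho^nV$,

$$f_{w_0}(\bar x)-f_{w_T}(\bar x)\ge\nu_{\bar x}\big((A-A_-)1\big)-C\epsilon.$$

For $q\in(\ell,\ell+1)$,

$$(A-A_-)1(q^2)\ge e^{g-r}\int_q^{q+1}e^{-\sigma u}\varphi(u-q)\,du\ge C^{-1}e^{-\sigma\ell}.$$

Theorem 3.3(iii) and $\kappa=k+\sigma$ now give

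$$f_{w_0}(\bar x)-f_{w_T}(\bar x)\ge C^{-1}R_{\Lambda_0}(\ell_T).\qquad□$$

### A.5. Proof of Theorem 3.5

Write $R_T=R_\Lambda(\ell_T)$. We use three elementary facts: $N=O(\ell_T)$; $Nh=o(R_T)$; and $R_\Lambda(\ell_T+d)\asymp R_T$ for every fixed $d$.

**Lower bounds.** Take a smooth function that equals $1$ for $u\le u_*$, increases to $\Lambda$, and equals $\Lambda$ for $u\ge u_*+1$. Restore its mass, mean and variance by adding a quadratic times a fixed smooth nonnegative bump supported in $[-1,1]$. The correction vanishes as $u_*\to\infty$. For a large fixed $u_*$, the result is an admissible $w_0$ in A.4 with $\Lambda_0=\Lambda$.

For any estimator, the sum of the risks under $w_0$ and $w_T$ is at least the price difference times one minus the total variation distance. By A.4, this is at least $C^{-1}R_T$.

**Upper bound for $\mathcal M$.** Start the chain at $x\in I_0$, and write $\Pi_n=y_1\cdots y_n$ and $U_n=u_1+\cdots+u_n$.

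By (2) and $w\le\Lambda$, we have $E_x[y_1e^{\sigma u_1}V(X_1)]\le CV(x)$ at every real $x$. Iterating gives $E_x[\Pi_ne^{\sigma U_n}]\le C^nV(x)$. We can therefore choose $C_1$ such that

$$\sum_{n\le N}E_x[\Pi_n1\{U_n>C_1\ell_T\}]\le Ch.$$

Let $\ell=\ell_T-C_2$ and

$$Q_0^\circ=\sum_{n\le N}\Pi_n1\{\theta(X_n)\le a\ell,\ U_n\le C_1\ell_T\}.$$

By the second expression in (2), each summand is at most $\exp\{a^2\ell^2/(2\delta)+C\ell_T\}$, where $C$ does not depend on $C_2$. Also,

$$a^2\ell^2/(2\delta)=\log T-a^2C_2\ell_T/\delta+O(1).$$

Fix $C_2$ so large that $Q_0^\circ\le Th^4$ for large $T$. Then

$$E_x(Q_0^\circ)^2\le Th^4f_w(x)\le CTh^4. \tag{A.6}$$

By Theorem 3.3(ii),

$$0\le E_x(Q_0-Q_0^\circ)\le\nu_x\{\theta>a\ell\}+Ch\le CR_T. \tag{A.7}$$

If $|x-\bar x|\le h$, we also have

$$|E_xQ_0-f_w(\bar x)|\le C\rho^N+Lh\le Ch. \tag{A.8}$$

Continue the process beyond $T$. Let $\tilde f=J^{-1}\sum_{j\le J}Q_{\tau_j}$, and define $Q^\circ_{\tau_j}$ by shifting time. Since $\tau_{j+1}\ge\tau_j+N$, the variables $Q^\circ_{\tau_j}$, centered at their conditional means given the past at $\tau_j$, are martingale differences. Hence (A.6)–(A.8) give

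$$E|\tilde f-f_w(\bar x)|\le C\sqrt{Th^4/J}+CR_T+Ch\le CR_T.$$

By Lemma B.3, $\Pr(\tau_J+N>T)\le CNJ/(hT)\le CNh$. Replacing $\tilde f$ by zero on this event adds at most $CNh=o(R_T)$ to the risk.

**Upper bound for $\mathcal I$.** Let $\ell=\ell_T-4\kappa$. Insert the indicator $1\{u\le\ell\}$ in $A$ and $\hat A_j$ to obtain $A_\circ$ and $\hat A_j^\circ$. Let $\hat f^\circ\le\hat f_I$ be the resulting estimator.

The blocks are independent, so expectations of products of these operators factor. Telescoping gives

$$\sum_{n\ge1}(A^n-A_\circ^n)1(\bar x)\le\sum_{i,j\ge0}A^i(A-A_\circ)A^j1(\bar x)\le C\nu_{\bar x}\big((A-A_\circ)V\big). \tag{A.9}$$

By (2),

$$(A-A_\circ)V\le Ce^{-2\kappa\ell}V+Ce^{-\sigma\theta-2\kappa(\ell-\theta)_+}.$$

Indeed, the term $Ke^{-z}$ of $V$ contributes at most $CV\int_\ell^\infty e^{(c-\sigma)u}\varphi(u)\,du$. So does the constant term when $x<c^2$. When $x\ge c^2$, the constant term contributes at most $Ce^{-\sigma\theta}\int_{\ell-\theta}^\infty e^{-\sigma\xi}\varphi(\xi)\,d\xi$.

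Theorem 3.3(ii) now bounds (A.9) by

$$Ce^{-2\kappa\ell}+Ce^{-\kappa\ell}\int_1^\infty v^{\eta_\Lambda-1}e^{-\kappa|v-\ell|}\,dv\le CR_T.$$

Thus $E(\hat f_I-\hat f^\circ)\le CR_T$ and $|E\hat f^\circ-f_w(\bar x)|\le CR_T+C\rho^N\le CR_T$.

For the sampling error, write

$$\hat A_1^\circ\cdots\hat A_n^\circ1-A_\circ^n1=\sum_{j=1}^n\hat A_1^\circ\cdots\hat A_{j-1}^\circ(\hat A_j^\circ-A_\circ)A_\circ^{n-j}1.$$

By Lemma B.1(a), the second moment of $m(x,u)V(G(x,u))1\{u\le\ell\}$ is at most $Ce^{\ell^2/2}V(x)^2\le CTh^2V(x)^2$. Therefore

$$E\big|(\hat A_j^\circ-A_\circ)A_\circ^{n-j}1(x)\big|\le C\sqrt N\,h\,\rho^{n-j}V(x).$$

The earlier blocks are independent of block $j$ and act as positive operators. They contribute a further factor $\rho^{j-1}$. Summing over $j$ and $n$,

$$E|\hat f^\circ-E\hat f^\circ|\le C\sqrt N\,h\sum_{n\ge1} n\rho^{n-1}=o(R_T).\qquad□$$

### A.6. Proof of Theorem 4.1

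Here $\delta=0.13$, $c=0.03$ and $\bar x=0.26$. Since $(\theta-c)^2\le2\delta z_+$,

$$Pe^{3z/4}\le\exp\big\{\tfrac34[z_++\delta(1-z_+/4)]\big\}\le e^{3z/4}+e^3.$$

Optional stopping gives

$$\Pr(\tau\le10^6)\le(e^{3/4}+10^6e^3)\exp(-0.75\times7.5/0.26)<0.01.$$

For the value, let the shock be $N(\theta-\sigma,1)$ under $E^*$, and put $\mu=g-r+\sigma^2/2>0.0096$. By (2), $A\psi(x)\ge e^{\mu-\sigma\theta(x)}E_x^*\psi(X_1)$ for $\psi\ge0$. The drift $\Delta(x)=E_x^*X_1-x$ satisfies

$$\Delta\ge0.13\theta^2-0.0117\theta+0.0339>0.03.$$

Checking the discriminant of a quadratic in $\theta$ gives $\sigma\theta-\mu\le0.045\Delta$.

From any $x\le7.5$, the next state is normal (possibly degenerate) with mean at most $8.51$ and standard deviation at most $0.72$. Its mean conditional on exceeding $7.5$ is therefore at most $8.51+0.72\sqrt{2/\pi}<9.1$. Optional stopping gives $E^*\tau<\infty$, $E^*X_\tau\le9.1$ and

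$$E^*\sum_{t<\tau}\{\sigma\theta(X_t)-\mu\}\le0.045(9.1-0.26)<0.4.$$

Next, write the shock as $\theta-\sigma+\xi$. Since $\gamma\delta^2\ge c^2$, (1) implies

$$\theta(X_1)^2\le\Big\{a\theta+\frac{\delta(\theta-c)\xi}{a\theta}\Big\}^2+2\delta^2.$$

Hence $E_x^*\theta(X_1)^2+3\delta\le a^2\{\theta(x)^2+3\delta\}$, and so $E^*\theta(X_{\tau+i})\le\sqrt{9.49}\,a^i$.

We have $k\sqrt{9.49}<0.74$. By Jensen's inequality, the dividend at date $\tau+j$ is worth at least $\exp\{-0.4-0.74(a^j-1)\}$. The sum over $j\ge0$ is at least

$$e^{-0.4}\int_0^\infty e^{-0.74(a^j-1)}dj=\frac{e^{-0.4}e^{0.74}E_1(0.74)}{\log a}>\frac{e^{-0.4}\log(1+2/0.74)}{2\log a}>7.$$

Here $E_1$ is the exponential integral, and we used $e^xE_1(x)>\frac12\log(1+2/x)$ for $x>0$ (Abramowitz and Stegun, 1964, 5.1.20). □

## Appendix B. Lemmas with proofs

The first lemma collects drift inequalities.

**Lemma B.1.** *Suppose Assumptions 2.1 and 3.1 hold. There are $K\ge1$ and $\rho\in(0,1)$, not depending on $w$, such that with $V=1+Ke^{-z}$:*

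*(a) $AV\le\rho V$, and $m(x,u)V(G(x,u))\le Ce^{u_+^2/2}V(x)$;*

*(b) $Pe^z\le\frac12e^z+C$, and $E_x|X_1|\le(1-\delta/2)|x|+C$.*

**Proof of Lemma B.1.** Let $Y_K(u)=\sup_xm(x,u)/(1+Ke^{-z(x)})$. For $x\ge c^2$, the inequality $\theta\ge\sigma$ and (2) give

$$m(x,u)\le e^{g-r}\exp(u_+^2/2-\sigma u_+).$$

For $x<c^2$, we have $m(x,u)=e^{(c^2-x)/2}m(c^2,u)$ and $e^{-x/2}\le1+e^{-z}$. Hence

$$Y_K(u)\le C\exp(u_+^2/2-\sigma u_+)$$

for all $K\ge1$, and this bound is integrable against $\varphi$.

Fix $u$. Then $m(x,u)\to0$ as $x\to\infty$, and $m(x,u)e^{z(x)}$ is bounded on each half-line $x\le x_1$. So $Y_K(u)\to0$ as $K\to\infty$. By dominated convergence, we can choose $K$ such that

$$\rho:=\bar\rho+\Lambda\int Y_K\varphi<1.$$

Eq. (2) and Assumption 3.1(iii) give $Ae^{-z}\le\bar\rho e^{-z}$. Therefore $AV\le\rho V$. The pointwise bound in (a) follows from the bound on $Y_K$ and the second expression in (2).

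For (b), $Pe^z$ is bounded on $x\le c^2$. For $x>c^2$,

$$Pe^z\le\Lambda e^{\Gamma z+\gamma\delta/2+(\theta-c)^2/2}=\Lambda e^ze^{\gamma\delta/2+c^2/2-c\theta},$$

and the last factor tends to zero as $x\to\infty$. Finally, $E_x|X_1|\le\Gamma|x|+\gamma\delta^2+2\delta\theta(x)E_x|u_1|$, and $\theta(x)=o(|x|)$. □

The second lemma describes the Gaussian pricing kernel at high prices of risk. For $q,v>c$, let $u(q,v)$ solve $G(q^2,u)=v^2$. With $u=u(q,v)$, put

$$H(q,v)=m(q^2,u)\varphi(u)\frac{\partial u}{\partial v}=e^{g-r-\sigma u}\varphi(u-q)\frac{v}{\delta(q-c)}.$$

**Lemma B.2.** *Suppose Assumption 2.1 holds. Let $\zeta=v-aq$, and let $\varphi_*$ be the normal density $\varphi_*(\zeta)=(a/\delta)\varphi(a\zeta/\delta+c-\sigma/a)$. For all $q,v>c$ with $q+v$ sufficiently large,*

$$\big|e^{k(v-q)}H(q,v)-\rho_\infty\varphi_*(\zeta)\big|\le\frac{C}{q+v}\,e^{-\zeta^2/128}.$$

**Proof of Lemma B.2.** Put $\xi=u(q,v)-q$ and $D=v/\{\delta(q-c)\}$. Using $a^2=1+\delta$ and $k+\sigma=ak$, we find

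$$\xi=\frac{\zeta(v+aq)+2\delta cq-\gamma\delta^2}{2\delta(q-c)},\qquad e^{k(v-q)}H=e^{g-r+k\zeta-\sigma\xi}\varphi(\xi)D.$$

Suppose first that $\zeta^2>q+v$. For large $q+v$,

$$|\xi|\ge\frac{|\zeta|(v+aq)}{4\delta(q-c)}.$$

Hence $|\zeta|\le4|\xi|$ and $D\le4|\xi|$, so

$$e^{k(v-q)}H\le Ce^{-\xi^2/4}\le Ce^{-\zeta^2/64}.$$

The same final bound holds for $\varphi_*(\zeta)$. The claim follows because $e^{-\zeta^2/128}\le C/(q+v)$.

Now suppose that $\zeta^2\le q+v$, and put $\xi_0=a\zeta/\delta+c$. Then $q\asymp q+v$, and

$$|\xi-\xi_0|+|D-a/\delta|\le C\,\frac{1+\zeta^2}{q+v}\le C.$$

Between $\xi$ and $\xi_0$, the function $e^{-\sigma\xi}\varphi(\xi)$ and its derivative are $O(e^{-\zeta^2/4})$. By the mean value theorem, replacing $(\xi,D)$ by $(\xi_0,a/\delta)$ causes an error of the stated size. Finally, $k\zeta=\sigma(1+1/a)(\xi_0-c)$, so completing the square gives

$$e^{g-r+k\zeta-\sigma\xi_0}\varphi(\xi_0)\,a/\delta=\rho_\infty\varphi_*(\zeta).\qquad□$$

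The last lemma counts visits near the steady state.

**Lemma B.3.** *Suppose Assumptions 2.1 and 3.1 hold. For all sufficiently large $N$, all sufficiently small $h$ and all $J\ge1$, we have $E\tau_J\le CNJ/h$.*

**Proof of Lemma B.3.** Let $Z_j=X_{jN}$ and $I=[\bar x-h,\bar x+h]$. By Lemma B.1(b), $E_x|Z_1|\le|x|/2+C_0$ for large $N$, with $C_0$ independent of $N$. We first show that

$$\Pr\nolimits_x(Z_1\in I)\ge h/C\qquad\text{for }|x|\le2(C_0+1). \tag{B.1}$$

We have $G(x,u)-\bar x=\Gamma(x-\bar x)+2\delta(\theta(x)-c)u$ and $\theta(\bar x)>c$. So there is a neighborhood of $\bar x$ from which the shocks in $[-1,1]$ leading into $I$ fill an interval of length at least $h/C$. By Assumption 3.1(i), they have probability at least $h/C$.

From any fixed bounded set, a fixed number of sufficiently small shocks leads into this neighborhood. This also has probability bounded below. Before these final steps, the state lies in a fixed bounded set with probability at least $1/2$, by Lemma B.1(b) and Markov's inequality. This proves (B.1).

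Combining (B.1) with the drift bound gives, for every $x$,

$$1\le|x|-E_x|Z_1|+(C/h)\Pr\nolimits_x(Z_1\in I).$$

Apply this at $x=Z_j$, sum over $j<\min(\tau_J/N,n)$ and take expectations. We obtain $E\min(\tau_J/N,n)\le\bar x+CJ/h$. Letting $n\to\infty$ completes the proof. □
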